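# Limits of Node-Weighted Ranking for Oblivious Matching: Exact Ratios for Steep Exponential Adjustment and a 1 − 1/e Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact performance ratio of the weighted Ranking algorithm of Chan, Chen and Wu, with continuous sampling, for node-weighted oblivious matching on general graphs. They proved that the ratio is at least 0.501512, and we show that it equals 0.515151…. More generally, for every real $k\ge 17$, the adjustment function $1-\frac{e^{ky}-1}{e^k-1}$ gives ratio exactly $(2-\frac1k+\frac1{e^k-1})^{-1}$, on general and bipartite graphs alike.

We also prove that no algorithm that probes pairs in the lexicographic order of a single node permutation has ratio above $1-1/e$, however the distribution of the permutation depends on the weights. The hard graphs are bipartite and use an unbounded range of weights. For bipartite graphs this bound is tight.

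**Key words:** node-weighted matching, oblivious algorithms, Ranking, hard instances

## 1 INTRODUCTION

We study how far the guarantee of Chan et al. (2018) for node-weighted oblivious matching can be improved, either by a sharper analysis of their algorithm or by a better choice of the random permutation. We begin with the model.

**Oblivious Matching Problem.** A simple graph $G=(V,E)$ with node weights $w_u\ge0$ is fixed in advance. The algorithm sees only $V$ and $w$, and lists all pairs of nodes in some order. The list is scanned once, and a pair is matched if it is an edge with two free ends. The *performance ratio* is the infimum, over all inputs, of the expected weight of the matched nodes divided by the largest weight that any matching covers.

**Weighted Ranking Algorithms.** A *Ranking algorithm*, in the sense of Chan et al. (2018), draws a permutation of $V$ from a distribution $\mathcal D_w$ that may depend arbitrarily on $w$. It sorts the pairs by their earlier node, and then by their later node.

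The standard distributions come from an *adjustment function* $\varphi$. Each node $u$ draws an independent uniform *rank* $y_u\in[0,1]$. The nodes are sorted by decreasing *score* $w_u\varphi(y_u)$, with ties broken in a fixed order. We consider the functions
$$\varphi_k(y):=1-\frac{e^{ky}-1}{e^k-1}.$$

### 1.1 Background of the Problem

*Equal Weights.* Ranking was introduced by Karp et al. (1990). With a uniform permutation, its ratio is at least 0.696 on bipartite graphs (Mahdian and Yan 2011). On general graphs, the guarantee has risen from 0.523 (Chan et al. 2014) through 0.526 (Chan et al. 2018) and 0.5469 (Derakhshan et al. 2026) to 0.560 (Derakhshan and Yu 2026). Karande et al. (2011) gave an upper bound of 0.727, and experiments of Chan et al. (2014) give 0.724. These upper bounds apply to every $\mathcal D_w$, because the nodes can be relabeled at random. No oblivious algorithm beats 0.7583 on general graphs (Huang et al. 2025).

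*Arbitrary Weights.* On bipartite graphs, $\varphi_1$ gives ratio at least $1-1/e$. Chan et al. (2018) observed that this follows from the online analyses of Aggarwal et al. (2011) and Devanur et al. (2013). Liang et al. (2023) showed that, up to scaling, no other function attains $1-1/e$ in the online problem. On general graphs, Chan et al. (2018) proved ratio at least 0.501512 for $\varphi_{17}$, which Derakhshan and Yu (2026) still list as the guarantee for node weights. For edge weights, Tang et al. (2023) obtained 0.501 on general graphs, and Peng and Tang (2026) obtained 0.698 on bipartite graphs.

### 1.2 Our Contribution and Results

There are two obstacles.

- *Why is an exact analysis difficult on general graphs?* In a bipartite graph, inserting a node never gives one of its neighbors a worse partner. With odd cycles, inserting a node can leave its own optimal partner unmatched. We cannot pay for this by taxing all matched nodes, since the worst bipartite instances have nothing to spare.
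- *Why do online hard instances not suffice for an upper bound?* Against an adjustment function, rapidly decreasing weights can force an arrival order. An arbitrary $\mathcal D_w$ may instead shuffle the light nodes, and Ranking beats $1-1/e$ under random arrivals.

**Paying for Odd Cycles by Demotion.** When inserting a node leaves its optimal partner unmatched, we charge the next-to-last node of the resulting alternating path, which we call a *pivot*. If the pivot is demoted far enough to lose its partner, then both ends of the damaged optimal edge are matched. Each such outcome is charged at most twice, and its surplus is large enough to pay.

**Theorem 1.1 (Exact Ratio).** *For every real $k\ge17$, weighted Ranking with continuous ranks and adjustment function $\varphi_k$ has performance ratio exactly*
$$\Gamma_k:=\Bigl(2-\frac1k+\frac1{e^k-1}\Bigr)^{-1},$$
*both on general graphs and on bipartite graphs. In particular, $\Gamma_{17}=0.515151\ldots$.*

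The true advantage of $\varphi_{17}$ over $1/2$ is thus about ten times the one proved by Chan et al. (2018). We know of no earlier oblivious algorithm whose ratio on general graphs exceeds $1/2$ and has been determined exactly.

**Hiding the Relevant Weight Scale.** Our second result uses many weight scales, only one of which matters. If a permutation mixes the scales, light nodes steal the neighbors of heavy nodes. If it separates them, the adversary controls the arrival order. We show that no compromise helps.

**Theorem 1.2 (Barrier for All Permutations).** *For every $\varepsilon>0$, there is a node set with positive weights on which every Ranking algorithm has ratio at most $1-1/e+\varepsilon$ for some bipartite graph. Hence the best performance ratio of a Ranking algorithm is exactly $1-1/e$ on bipartite graphs, and at most $1-1/e$ on general graphs.*

The range of the weights grows as $\varepsilon\to0$. Theorem 1.2 gives two separations on bipartite graphs. First, node weights lower the best ratio of Ranking, which is at least 0.696 without them. Second, a single permutation is strictly weaker than a general list of pairs. Indeed, the 0.698 algorithm of Peng and Tang (2026) applies with edge weights $w_u+w_v$, and its symmetric priorities do not need the bipartition.

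We do not determine the ratio of $\varphi_k$ on general graphs for $k<17$, or whether any Ranking algorithm attains $1-1/e$ there.

**Ideas from Earlier Work.** We split gains as Devanur et al. (2013) do. Changing one rank and bounding the injectivity of the resulting relation is the method of Chan et al. (2018), who also use optimal edges with both ends matched. Our *victims* are adapted from Huang et al. (2020), and *backups* come from Derakhshan et al. (2026). Derakhshan and Yu (2026) relate the two through alternating paths. The example in Section 4.1 adapts an online instance of Liang et al. (2023), so the new part of Theorem 1.1 is the guarantee that meets it. Section 4.2 uses the triangular graph of Karp et al. (1990) and a tree-sampling argument from selective prediction (Drucker 2013; Qiao and Valiant 2019).

## 2 PRELIMINARIES

Fix a maximum weight matching OPT, and use the same name for the set of nodes it covers. For $u\in\mathrm{OPT}$, let $u^*$ be its partner in OPT. We write $a^+=\max\{a,0\}$.

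We describe a permutation by distinct positive scores $s(u)$, with higher scores first. Let $M$ be the matching produced by Ranking. Let $b(u)$ be the score of the partner of $u$ in $M$, or $0$ if $u$ is unmatched. We write $M_{-u}$ and $b_{-u}$ for the same objects in $G-u$.

**Fact 2.1 (Stability).**

(a) *$M$ is the unique matching such that every edge $pq\notin M$ satisfies $b(p)>s(q)$ or $b(q)>s(p)$.*

(b) *Deleting an unmatched node, or both ends of an edge of $M$, leaves the rest of $M$ unchanged.*

(c) *The partner of $u$ is its highest-scoring neighbor $p$ with $b_{-u}(p)<s(u)$. If there is no such neighbor, then $u$ is unmatched.*

*Proof.* Two pairs that share a node are probed in the order of their other ends. So the condition in (a) says that every edge outside the matching meets an earlier edge of the matching. By induction along the list, this characterizes $M$. Part (b) follows from (a). For (c), the runs on $G$ and $G-u$ agree until $u$ is matched. In the second run, $p$ is free at the time of the pair $up$ exactly when $b_{-u}(p)<s(u)$. □

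**Lemma 2.2 (Chan et al. 2018, Lemma 3.5).** *If $u$ is matched, then $M\oplus M_{-u}$ is an alternating path $u=u_0,u_1,\dots,u_\ell$ with $s(u_i)>s(u_{i+2})$ for $0\le i\le\ell-2$.*

**Corollary 2.3 (Disjoint Intervals).** *For any node $u$, put $b_{-u}(u):=\infty$. The possibly empty intervals $[\,b(p),b_{-u}(p))$, $p\in V$, are pairwise disjoint. In particular, for $p\ne u$,*
$$b_{-u}(p)>b(u)\ \Longrightarrow\ b(p)\ge b_{-u}(p).\tag{1}$$

*Proof.* If $u$ is unmatched, only its own interval is non-empty. Otherwise, put $s(u_{-1})=\infty$ and $s(u_{\ell+1})=0$. The non-empty intervals belong to the nodes $u_i$ with $i$ even, and equal $[s(u_{i+1}),s(u_{i-1}))$. They are disjoint by Lemma 2.2. For (1), compare the interval of $p$ with $[b(u),\infty)$. □

**Random Scores.** For the rest of this section, and in Sections 3 and 5, fix $k\ge17$ and let
$$\mu=\frac1k,\qquad \varphi=\varphi_k,\qquad \Phi=\int_0^1\varphi=1-\frac1k+\frac1{e^k-1},\qquad s(u)=w_u\varphi(y_u).$$
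Thus $\Gamma_k=1/(1+\Phi)$.

We may assume that all weights are positive. Indeed, give the $j$th zero-weight node in the tie-breaking order the weight $\delta^j$. As $\delta\to0$, the probability that this changes the permutation tends to $0$. Discarding a null event, we assume that the scores are distinct and that $0<s(u)<w_u$.

**Definition 2.4 (Critical Score).** For $u\in\mathrm{OPT}$, let
$$c(u):=\min\Bigl\{w_u,\ \min_{p:\,up\in E}b_{-u}(p)\Bigr\},$$
and define $\theta_u\in[0,1]$ by $w_u\varphi(\theta_u)=c(u)$.

Neither quantity depends on $y_u$. By Fact 2.1(c), $u$ is matched exactly when $y_u<\theta_u$. We always have $c(u)\le b_{-u}(u^*)$, so $c(u)\le b(u^*)$ when $u$ is unmatched.

Define the *loss function* $L(\theta):=\int_\theta^1(1+\Phi-\varphi(y))\,dy$, and note that $L(0)=1$. The following inequalities are proved in Section 5.

**Lemma 2.5.** *For all $\theta\in[0,1]$:*

(a) $L(\theta)-2\mu\theta\varphi(\theta)\le(1-\theta)\varphi(\theta)$;

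(b) $L(\theta)-2\mu\theta\varphi(\theta)\le\int_\theta^1(\varphi(y)+\mu\varphi(\theta))\,dy$;

(c) $\int_0^\theta\bigl(\varphi(\theta)-(1-3\mu)\varphi(y)\bigr)^+dy\le(\frac12-2\mu)\int_\theta^1(\varphi(\theta)+\varphi(y))\,dy$.

## 3 BOUNDING THE LOSS ON GENERAL GRAPHS

The guarantee in Theorem 1.1 follows from the next lemma, which we prove in Section 3.4.

**Lemma 3.1.** $\ \mathbb E\sum_{u\in\mathrm{OPT}}w_uL(\theta_u)\le\mathbb E\sum_{x\in V}b(x)$.

**Splitting the Loss.** Partition the matched nodes into three random sets:

- $A$ contains those in OPT whose optimal partner is unmatched;
- $B$ contains those in OPT whose optimal partner is matched;
- $C$ contains those outside OPT.

Since $M$ is maximal, the unmatched nodes of OPT are exactly the nodes $x^*$ with $x\in A$. For $u\in\mathrm{OPT}$, put
$$d(u):=w_u\,\frac{L(\theta_u)-2\mu\theta_u\varphi(\theta_u)}{1-\theta_u},$$
with $d(u):=0$ if $\theta_u=1$. Given the other ranks, $u$ is matched with probability $\theta_u$, and $w_uL(\theta_u)=\theta_u\cdot2\mu c(u)+(1-\theta_u)d(u)$. Therefore
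$$\mathbb E\sum_{u\in\mathrm{OPT}}w_uL(\theta_u)=\mathbb E\Bigl[2\mu\sum_{u\in A\cup B}c(u)+\sum_{x\in A}d(x^*)\Bigr].\tag{2}$$

### 3.1 Charging Critical Scores to Pivots

**Definition 3.2 (Backup, Pivot and Victim).** Let $xz\in M$. The *backup* of $z$ is its highest-scoring neighbor $p\ne x$ with $b(p)<s(z)$, if one exists. We call $z$ a *pivot* with *victim* $v$ if its backup $v$ is an unmatched node of OPT and
$$s(v^*)\ge s(x),\qquad b(v^*)\ge s(z).\tag{3}$$

By Fact 2.1(b) and (c), the backup of $z$ is its partner in $M_{-x}$. For a node $x$ with partner $z$, let $t(x):=b_{-z}(x)$. This is the score of the backup of $x$, or $0$ if there is none. Stability gives $t(x)<b(x)$. Let $\chi(x)=1$ if $z$ is a pivot, and $\chi(x)=0$ otherwise.

**Lemma 3.3.** *For every choice of scores,*

(a) $\sum_{u\in A}c(u)\le\sum_{x\in A\cup B\cup C}\chi(x)b(x)$;

(b) $\sum_{x\in B}\bigl(c(x)+\chi(x)b(x)\bigr)\le2\sum_{x\in B}b(x)$.

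*Proof.* (a) Let $u\in A$ have $c(u)>0$, and put $v=u^*$. Then $b_{-u}(v)\ge c(u)>0=b(v)$. So the path of Lemma 2.2 has even length and ends at $v$. Let $x,z,v$ be its last three nodes, where possibly $x=u$. Then $xz\in M$ and $zv\in M_{-u}$, and Lemma 2.2 gives (3).

Suppose that $v$ is not the backup of $z$. Then $z$ has a neighbor $p$ with $s(p)>s(v)$ and $b(p)<s(z)$. We have $b_{-u}(p)>s(z)$, by stability of $M_{-u}$ if $p\ne u$ and by convention if $p=u$. So the interval of $p$ meets the interval $[0,s(z))$ of $v$, contrary to Corollary 2.3.

Hence $z$ is a pivot with victim $v$, and $c(u)\le b_{-u}(v)=s(z)=b(x)$. Since $x$ determines $z$, $v$ and $u$ in turn, no $x$ is charged twice.

(b) Let $x\in B$. If $\chi(x)=0$, then (1) gives $c(x)\le b_{-x}(x^*)\le\max\{b(x),b(x^*)\}$. If $\chi(x)=1$, then the alternating path from $x$ is $x,z,v$, where $v$ is unmatched in $M$. Since $x^*\neq v$, we get $c(x)\le b_{-x}(x^*)\le b(x^*)$. In both cases $c(x)+\chi(x)b(x)\le b(x)+b(x^*)$. Now sum over $B$. □

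### 3.2 Promoting Unmatched Nodes

A node $x\in A$ must pay for $d(x^*)$ and possibly for a pivot. We bound the expected shortfall using
$$R:=\sum_{x\in A}\chi(x)\bigl(t(x)-(1-3\mu)b(x)\bigr)^+.$$

**Lemma 3.4.** $\ \mathbb E\sum_{x\in A}\bigl(d(x^*)+2\mu\chi(x)b(x)\bigr)\le\mathbb E\bigl[R+\sum_{x\in A}b(x)\bigr]$.

*Proof.* Fix $x\in\mathrm{OPT}$. Condition on all scores except $a:=s(x^*)$, and on the event that $x^*$ is unmatched. Then $M=M_{-x^*}$ and all values of $b$ are fixed. Let $z$ be the partner of $x$, and let $\bar a$ be the conditional mean of $a$. Since $c(x^*)\le b(x)$, Lemma 2.5(a) and (b) give
$$d(x^*)\le b(x),\qquad d(x^*)\le\bar a+\mu b(x).\tag{4}$$

We claim that $\chi(x)$ is non-decreasing in $a$. Suppose that $z$ is a pivot, and raise $a$ while keeping $x^*$ unmatched. The set of candidates for the backup of $z$ does not change, so the backup either stays the same or becomes $x^*$. In the first case (3) still holds, because it involves only scores of matched nodes. In the second case (3) holds with equality. This proves the claim.

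The node $x^*$ is a candidate for the backup of $x$, so $t(x)\ge a$. Hence the contribution of $x$ to the right side of the lemma, minus its contribution to the left side, is at least
$$b(x)-d(x^*)+\chi(x)\bigl(a-(1-\mu)b(x)\bigr).$$
Two non-decreasing functions of one random variable are non-negatively correlated. If $\eta$ is the conditional mean of $\chi(x)$, the conditional mean of this expression is therefore at least
$$(1-\eta)\bigl(b(x)-d(x^*)\bigr)+\eta\bigl(\bar a+\mu b(x)-d(x^*)\bigr).$$
This is non-negative by (4). □

### 3.3 Demoting Pivots

**Lemma 3.5.** $\ \mathbb E R\le(1-4\mu)\,\mathbb E\sum_{x\in B}b(x)$.

The proof rests on the following structural property.

**Lemma 3.6 (Demoting a Pivot Matches Both Optimal Partners).** *Let $z$ be a pivot with partner $x$ and victim $v$, and let $t=t(x)$. Then $s(v^*)>s(v)$ and*
$$t=\min\{b_{-z}(p):zp\in E,\ s(p)>s(v)\}.\tag{5}$$
*Suppose that the score of $z$ is lowered to $s'\in(0,t)$, and let $b'$ denote the resulting partner scores. Then:*

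(a) *$b'(v)\ge s'$ and $b'(v^*)\ge t$;*

(b) *at most two neighbors $p$ of $v$ satisfy $b'(p)\le s(v)$, and $z$ is one of them.*

*Proof.* Put $u=v^*$. As $v$ is unmatched, stability gives
$$b(p)>s(v)\quad\text{for every neighbor $p$ of $v$}.\tag{6}$$
In particular, $s(u)\ge s(x)=b(z)>s(v)$. Also $u\ne z$, since otherwise (3) would give $s(x)=s(z)$.

Apply Corollary 2.3 to the node $x$ in the graph $G-z$. The two matchings compared are $M_{-z}$ and $M\setminus\{xz\}$. Hence the intervals
$$I_x:=[t,\infty),\qquad I_p:=[\,b_{-z}(p),b(p))\quad(p\ne x,z)$$
are pairwise disjoint. So, for $p\ne x,z$,
$$b(p)>t\ \Longrightarrow\ b_{-z}(p)\ge b(p).\tag{7}$$

Since $v$ is the backup of $z$, every neighbor $p\ne x$ of $z$ with $s(p)>s(v)$ has $b(p)\ge s(z)>t$. By (7), it has $b_{-z}(p)>t$. Together with $b_{-z}(x)=t$ and $s(x)>s(v)$, this proves (5).

Now lower the score of $z$ to $s'$. By (5) and Fact 2.1(c), $b'(z)\le s(v)$. Either $z$ is now matched to $v$, or stability at $zv$ gives $b'(v)>s'$. Hence $b'(v)\ge s'$. Moreover, (1) applied to $z$ with its new score gives, for $p\ne z$,
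$$b_{-z}(p)>b'(z)\ \Longrightarrow\ b'(p)\ge b_{-z}(p).\tag{8}$$
To finish (a), it suffices to show that $b_{-z}(u)\ge t$ and $b_{-z}(u)>b'(z)$.

**Case 1.** $u\ne x$. By (3), $b(u)\ge s(z)>t$, so (7) gives $b_{-z}(u)\ge b(u)>t$. By (6), also $b(u)>s(v)\ge b'(z)$.

**Case 2.** $u=x$. Then $b_{-z}(u)=t$. The node $v$ is a candidate for the backup of $x$, so $t\ge s(v)$. If $t>s(v)$, we are done. If $t=s(v)$, then $uv\in M_{-z}$, and so $b_{-z}(v)=s(u)>s(v)>s'$. By Fact 2.1(c), the demoted node $z$ is not matched to $v$. Thus $b'(z)<s(v)=t$.

For (b), we have already seen that $b'(z)\le s(v)$. Let $p\ne z$ be a neighbor of $v$ with $b'(p)\le s(v)$. By (8), $b_{-z}(p)\le s(v)$. With (6), this gives $s(v)\in I_p$. The intervals are disjoint, so there is at most one such $p$. □

*Proof of Lemma 3.5.* Call a pair $(z,v)$ *active* if some value of $s(z)\in(0,w_z)$ makes $z$ a pivot with victim $v$, the other scores being kept fixed. For an active pair, let $t_{z,v}$ be the right side of (5). Neither being active nor the value $t_{z,v}$ depends on $s(z)$, and $t_{z,v}<w_z$. By Lemma 3.6,
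$$R\le\sum_{(z,v)\text{ active}}\mathbf 1[s(z)>t_{z,v}]\,\bigl(t_{z,v}-(1-3\mu)s(z)\bigr)^+.$$
In each term, condition on all scores except $s(z)$, and apply Lemma 2.5(c) with $w_z\varphi(\theta)=t_{z,v}$. This yields
$$\mathbb ER\le\Bigl(\frac12-2\mu\Bigr)\,\mathbb E\sum_{(z,v)\text{ active}}\mathbf 1[s(z)<t_{z,v}]\,\bigl(t_{z,v}+s(z)\bigr).\tag{9}$$

*Injectivity Analysis.* Fix all scores, and consider a non-zero term of the sum in (9). These scores arise by demoting $z$ as in Lemma 3.6. So $v$ and $v^*$ both lie in $B$, the node $v$ has the lower score, and the term is at most $b(v)+b(v^*)$. By Lemma 3.6(b), at most two nodes $z$ give a non-zero term with the same $v$. The sum is therefore at most $2\sum_{x\in B}b(x)$. □

### 3.4 Deriving the Performance Ratio

*Proof of Lemma 3.1.* By (2) and Lemma 3.3, the expected loss is at most
$$\mathbb E\Bigl[\sum_{x\in A}\bigl(d(x^*)+2\mu\chi(x)b(x)\bigr)+4\mu\sum_{x\in B}b(x)+2\mu\sum_{x\in C}b(x)\Bigr].$$
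By Lemmas 3.4 and 3.5, this is at most $\mathbb E\sum_xb(x)$. □

**Corollary 3.7.** *For $k\ge17$, the ratio of $\varphi_k$ on general graphs is at least $\Gamma_k$.*

*Proof.* The scores of the matched nodes sum to $\sum_xb(x)$. Hence the matched weight $w(M)$ satisfies
$$(1+\Phi)\,w(M)=\sum_{u\text{ matched}}w_u\bigl(1+\Phi-\varphi(y_u)\bigr)+\sum_xb(x).$$
The terms of the first sum are non-negative. Given the other ranks, a node $u\in\mathrm{OPT}$ contributes $w_u\int_0^{\theta_u}(1+\Phi-\varphi)=w_u(1-L(\theta_u))$ in expectation. Lemma 3.1 now gives $(1+\Phi)\,\mathbb E\,w(M)\ge w(\mathrm{OPT})$. □

## 4 CONSTRUCTING HARD INSTANCES

All graphs in this section are bipartite, and $n$ is a large integer parameter.

**Fact 4.1.** *In a bipartite graph, the following hold for every permutation.*

(a) *$M$ is obtained by letting the nodes of either side, in order, each take their first free neighbor, if any.*

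(b) *When a node is deleted, the other matched nodes on its side stay matched, and the unmatched nodes on the opposite side stay unmatched.*

*Proof.* The matching described in (a) satisfies Fact 2.1(a). For (b), the only other node whose status can change is the last node of the path in Lemma 2.2. It becomes matched if the path has even length, and unmatched otherwise. □

### 4.1 Hard Instance for a Fixed Adjustment Function

For online matching, the next bound is the case $\alpha=0$, $\beta=1$ of Liang et al. (2023, Lemma 3.3 of the arXiv version). We enforce the arrival order by small weights.

**Lemma 4.2.** *Let $\varphi$ be continuous and strictly decreasing, with $\varphi(0)=1$, $\varphi(1)=0$ and $\int_0^1\varphi=\Phi$. Its ratio on bipartite graphs is at most $1/(1+\Phi)$.*

*Proof.* Fix small $\varepsilon,\delta>0$. For $1\le i\le n$, create nodes $h_i,h_i',v_i,v_i'$ with respective weights
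$$1,\qquad\delta^{n+1},\qquad\delta^i,\qquad\varphi(\min\{1,i/n+\varepsilon\}).$$
Join every $v_i$ to every $h_j$, and add the edges $h_ih_i'$ and $v_iv_i'$. The added edges form a matching of weight at least $n(1+\Phi-\varepsilon)-1$.

Consider two events. The first is that, for all $i$, the $i$th smallest rank among $h_1,\dots,h_n$ is below $i/n+\varepsilon$. Its probability tends to $1$ as $n\to\infty$, by the Glivenko–Cantelli theorem. The second is that $v_1,\dots,v_n$ appear in this order and precede every $h_j'$. For fixed $n$, its probability tends to $1$ as $\delta\to0$.

Suppose that both occur. Then the $i$th best node among $h_1,\dots,h_n$ precedes $v_i'$, and by Fact 4.1(a) it is taken by $v_i$. All primed nodes stay unmatched, so the matched weight is at most $n(1+\delta)$. Let $\delta\to0$, then $n\to\infty$, and then $\varepsilon\to0$. □

*Proof of Theorem 1.1.* Combine Corollary 3.7 and Lemma 4.2. □

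### 4.2 Hard Instance for Arbitrary Permutations

**The Nodes.** Let $D=n^2$, $K=(n+1)^D$ and $N=n^4$. There are classes $V_1,\dots,V_K$ of $N$ nodes each, and the nodes of $V_i$ have weight $(KN)^{-i}$. Place the classes, from left to right, at the leaves of a complete $(n+1)$-ary tree of depth $D$.

**The Random Graph.**

1. Choose a uniform depth in $\{0,\dots,D-1\}$, and a uniform tree vertex at that depth. Let the *blocks* $W_0,\dots,W_n$ be the sets of nodes below its children, from left to right.
2. Choose a uniform class $V_i\subseteq W_0$, and a uniform sequence $h_1,\dots,h_n$ of distinct nodes of $V_i$. We call these nodes *heavy*.
3. For $1\le j\le n$, independently choose a uniform node $v_j\in W_j$.
4. Join $v_j$ to $h_j,\dots,h_n$ and to all nodes of $Z:=(V_{i+1}\cup\dots\cup V_K)\setminus\{v_1,\dots,v_n\}$.

The graph is bipartite, and the edges $v_jh_j$ cover all heavy nodes. The classes after $V_i$ together weigh no more than one heavy node. So if Ranking matches $X$ heavy nodes, then
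$$\frac{w(M)}{w(\mathrm{OPT})}\le\frac{X+1}n.\tag{10}$$

Fix any permutation of the nodes. Call a node *early* if fewer than $2n$ nodes of strictly smaller weight precede it. Let $q_j$ be the fraction of early nodes in $W_j$, let $\rho$ be this fraction in $V_i$, and put $\Delta:=\max_j|q_j-q_0|$. All constants in the $O(\cdot)$ notation below are absolute.

**Lemma 4.3 (The Blocks Look Alike).** $\ \mathbb E\Delta\le n^{-1/2}$.

*Proof.* Walk from the root to a uniform leaf. Let $Q_\ell$ be the fraction of early nodes below the vertex reached at depth $\ell$. This is a martingale in $[0,1]$, so $\sum_{\ell<D}\mathbb E(Q_{\ell+1}-Q_\ell)^2\le1/4$. With $\bar q$ the average of $q_0,\dots,q_n$, this says that
$$\mathbb E\sum_{j=0}^n(q_j-\bar q)^2\le\frac{n+1}{4D}.$$
Since $\Delta^2\le2\sum_j(q_j-\bar q)^2$, we obtain $\mathbb E\Delta^2\le1/n$. □

**Lemma 4.4.** *Condition on the blocks and on the class $V_i$. Then $\mathbb EX\le\rho n$. If $q_0\ge1/2$, then also*
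$$\mathbb EX/n\le1-e^{-\rho/q_0}+2\Delta+O(n^{-1/2}).$$

*Proof.* Suppose that a heavy node that is not early is matched to $v_j$. At least $n$ nodes of $Z$ precede it, and all of them are adjacent to $v_j$. By stability they are all matched, yet only $n-1$ possible partners remain. Hence only early heavy nodes are matched, and $\mathbb EX\le\rho n$.

Now assume $q_0\ge1/2$. Put $m:=\lfloor(1-e^{-\rho/q_0})n\rfloor$ and $n_j:=n-j+1$. Then $n_{m+1}\ge n/e^2$ and
$$\sum_{j=1}^m\frac1{n_j}=\frac\rho{q_0}+O(1/n).\tag{11}$$

*An Auxiliary Process.* For $j=1,\dots,m$ in turn, if $v_j$ is early, let it take the untaken early node of $\{h_j,\dots,h_n\}$ that comes first in the permutation, if there is one. For $1\le j\le m+1$, let $Y_j$ count the untaken early nodes in $\{h_j,\dots,h_n\}$ after $j-1$ steps.

Let $\mathcal E$ be the event that every early $v_j$ precedes every $v_l$ with $l>j$. Each such $v_l$ is uniform on at least $N$ nodes lighter than $v_j$. Hence $\mathcal E$ fails with probability at most $\binom n2\cdot 2n/N\le1/n$. We claim that, on $\mathcal E$,
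$$X\le m+Y_{m+1}.\tag{12}$$

Delete $Z$ and the heavy nodes that are not early. By Fact 4.1(b), this does not decrease $X$. Let the nodes $v_j$ choose partners in the order of the permutation, and pause just before the first of $v_{m+1},\dots,v_n$ chooses. On $\mathcal E$, all early $v_j$ with $j\le m$ have had their turn, in the order of their indices. Deleting the other nodes that have had their turn would give exactly the auxiliary process. By Fact 4.1(b), every heavy node taken in that process is therefore already taken at the pause. So at most $Y_{m+1}$ of $v_{m+1},\dots,v_n$ are matched, which proves (12).

*Bounding the Remainder.* Let $\mathcal F_j$ record the unordered set of heavy nodes, together with $h_l$ and $v_l$ for all $l<j$. This determines the first $j-1$ steps and $Y_j$. Given $\mathcal F_j$, the node $v_j$ is early with probability $q_j$. Independently, $h_j$ is uniform among the remaining $n_j$ heavy nodes, and its identity does not affect step $j$. Therefore
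$$\mathbb E\Bigl[\frac{Y_{j+1}}{n_{j+1}}\Bigm|\mathcal F_j\Bigr]=\frac{Y_j-q_j\mathbf 1[Y_j>0]}{n_j}.$$
It follows that
$$S_j:=\frac{Y_j}{n_j}+\sum_{l<j}\frac{q_l\mathbf 1[Y_l>0]}{n_l},\qquad 1\le j\le m+1,$$
is a martingale. Its increments are $O(1/n)$, because $0\le Y_j-Y_{j+1}\le2$ and $n_{m+1}\ge n/e^2$. The variable $Y_1$ is hypergeometric, so $S_1$ has mean $\rho$ and variance at most $1/n$. Hence $\mathbb E|S_{m+1}-\rho|=O(n^{-1/2})$.

If $Y_{m+1}>0$, then all the indicators equal $1$. By (11) and $q_l\ge q_0-\Delta$, the sum in $S_{m+1}$ is then at least $\rho-2\Delta-O(1/n)$. So in all cases
$$Y_{m+1}/n\le|S_{m+1}-\rho|+2\Delta+O(1/n).$$
Take expectations, using (12) on $\mathcal E$ and $X\le n$ outside it. □

*Proof of Theorem 1.2.* Given the blocks, the mean of $\rho$ is $q_0$. If $q_0<1/2$, the first bound of Lemma 4.4 shows that the conditional mean of $X/n$ is below $1/2$. Otherwise, the second bound and the concavity of $\rho\mapsto1-e^{-\rho/q_0}$ show that it is at most $1-1/e+2\Delta+O(n^{-1/2})$.

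By Lemma 4.3 and (10), every fixed permutation has expected ratio at most $1-1/e+O(n^{-1/2})$ on the random graph. The weights do not depend on the graph, so we may average over any $\mathcal D_w$. Some graph in the support then satisfies the same bound, and we take $n$ large. Finally, $\varphi_1$ attains $1-1/e$ on bipartite graphs (Chan et al. 2018, Section 1.1). □

## 5 ANALYZING THE ADJUSTMENT FUNCTION

It remains to prove Lemma 2.5. Put $\alpha:=1/(1-e^{-k})>1$, so that $\varphi(y)=\alpha(1-e^{-k(1-y)})$. Integration gives
$$\int_\theta^1\varphi=\alpha(1-\theta)-\mu\varphi(\theta),\qquad\Phi=\alpha-\mu,\qquad L(\theta)=(1-\mu)(1-\theta)+\mu\varphi(\theta).\tag{13}$$
We write $\tau:=k(1-\theta)$ and $\tau':=k\theta$.

*Proof of Lemma 2.5(a).* By (13), the claim is $(k-1)(1-\theta)(1-\varphi(\theta))\le\theta\varphi(\theta)$. Both sides vanish for $\theta\in\{0,1\}$. Otherwise the claim is equivalent to
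$$k-1\le\frac{e^\tau-1}{\tau}\cdot\frac{\tau'}{1-e^{-\tau'}}.$$
If $\tau'\ge2$, the right side is at least $(1+\tau/2)\tau'\ge\tau+\tau'=k$. If $\tau'<2$, then $\tau>15$. The first factor then exceeds $\tau^2/6>\tau+2>k$, and the second is at least $1$. □

*Proof of Lemma 2.5(b).* By (13), the right side minus the left side equals $(1-\theta)\bigl(\alpha-1+\mu(1-\varphi(\theta))\bigr)\ge0$. □

*Proof of Lemma 2.5(c).* Put
$$\delta:=e^{-\tau},\qquad a:=1-\delta,\qquad\gamma:=3\mu\le\tfrac3{17},\qquad\kappa:=\tfrac12-2\mu\ge\tfrac{13}{34},$$
and let $g(\xi):=\gamma-\delta+(1-\gamma)e^{-\xi}$. Substitute $\xi=k(1-y)$ and multiply by $k/\alpha$. The claim becomes
$$J:=\int_\tau^kg(\xi)^+\,d\xi\ \le\ \kappa(\tau a+\tau-a).\tag{14}$$
Since $\tau\ge a$, the right side is at least $\kappa\tau a\ge\kappa a^2$.

**Case 1.** $\delta>\gamma$. We have $g(\tau)=\gamma a$ and $g'=-g-(\delta-\gamma)$. While $g$ is positive, both $g'\le-g$ and $g'\le-(\delta-\gamma)$ hold. Hence
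$$J\le\min\Bigl\{\gamma a,\ \frac{\gamma^2a^2}{2(\delta-\gamma)}\Bigr\}.$$
If $\delta\le1/2$, then $\kappa\tau\ge\frac{13}{34}\ln2>\gamma$, and the first bound suffices. If $\delta>1/2$, the second bound is at most $\frac9{187}a^2\le\kappa a^2$.

**Case 2.** $\delta\le\gamma$. Here $J\le(k-\tau)(\gamma-\delta)+(1-\gamma)\delta$. Write $\delta=\mu r$ with $0<r\le3$. The right side of (14) minus this bound equals
$$F(\mu,r):=P\ln\frac1{\mu r}+r-\frac72+2\mu-\mu r\Bigl(\frac12-\mu\Bigr),\qquad P:=1-\mu-\Bigl(\frac32-2\mu\Bigr)\mu r.$$
For $0<\mu\le1/17$ and $0<r\le3$, the logarithm is positive, $P>1/2$, and $\partial P/\partial\mu<0$. Thus $\partial F/\partial\mu\le2-P/\mu<0$, and it suffices to treat $\mu=1/17$. There,
$$578\,F=(544-47r)\ln\frac{17}r+563r-1955.$$
From $\ln15>2.7$ and $\ln\xi\ge1-1/\xi$, we get $\ln(17/r)\ge3.7-15r/17$. Consequently,
$$578\,F\ \ge\ \tfrac{705}{17}r^2-90.9\,r+57.8\ \ge\ 41r^2-91r+57.$$
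The last quadratic has discriminant $8281-9348<0$, so it is positive. This proves (14). □
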